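# Componentwise screening is optimal under limited communication for correlated Gaussian designs with NP-dimensionality

Claude

*Autonomous unpublished manuscript*

**Abstract:** We compare feature screening with all procedures in which the $p$ columns of the design are divided among machines that exchange $p^{\gamma+o(1)}$ bits, $0\le\gamma<1$. The design is Gaussian, with an arbitrary correlation matrix whose eigenvalues lie in $[1/\kappa,\kappa]$, where $n\kappa=p^{o(1)}$ and $\log p=O(n)$. The relevant variables have random positions, the response depends on them with a weak form of continuity, and the number of machines is $p^{o(1)}$ but at least a fixed power of $n\kappa$. For a fixed number of relevant variables with convergent normalized log-likelihood ratios, and for all but finitely many $\gamma$, an explicit recursion gives the variables that can be retained in any given number of rounds. The answer does not depend on the correlation matrix. Iterated componentwise screening by deviance attains it, given an approximating family of working models. For index models with $s\to\infty$ coefficients of equal magnitude, we obtain the sharp sample size threshold. When the response is binary and $\log p=o(s)$, one-step Bregman divergence screening attains this threshold for every smooth loss with positive curvature. The lower bounds use no computational conjecture.

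**MSC subject classifications:** Primary 62J12; secondary 62B10, 68Q11.

**Keywords and phrases:** Bregman divergence, communication complexity, correlated design, NP-dimensionality, sure screening.

## 1. Introduction

When the number $p$ of covariates grows faster than every power of the sample size $n$, variable selection usually starts by scoring the covariates one at a time. [7] introduced this strategy for linear models, and [8] treated generalized linear models. Zhang, Guo and Chai [18] allowed the componentwise fit to use a general Bregman divergence (BD). They proved sure screening under a lower bound on marginal covariances, and bounded the number of retained variables through the largest eigenvalue of the covariance matrix. In their simulations, screening saved most of the computation and cost little or no accuracy.

Such results give sufficient conditions for success. They leave open whether a variable missed by screening could have been found by another scalable method. The question is most pressing for correlated covariates. Each column then carries information about the others, which marginal screening ignores and a competitor might exploit.

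We answer this question for competitors with limited communication. The columns are divided among machines, each with unlimited computing power, and the machines exchange $p^{\gamma+o(1)}$ bits. Already at $\gamma=0$ this class contains every algorithm that makes polynomially many (in $n$) passes over the columns with polynomial memory.

Throughout, the design is Gaussian with eigenvalues in $[1/\kappa,\kappa]$, where $n\kappa=p^{o(1)}$ and $\log p=O(n)$. No sparsity, banding or decay of the correlations is assumed. The support is uniformly random, the response satisfies a weak continuity condition, and the number of machines lies between a fixed power of $n\kappa$ and $p^{o(1)}$. There are two main results.

- Let the number of relevant variables be fixed, with convergent normalized log-likelihood ratios. No parametric form is imposed on the regression. For all but finitely many $\gamma$, Theorem 1 gives a set $B_r$ outside which no $r$-round procedure finds any relevant variable. Theorem 2 shows that $r$ rounds of componentwise screening retain all of $B_r$, provided the working models approximate the true conditional laws. The competitor may know the correlation matrix, whereas screening uses only the bound $\kappa$.
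- For an index model with $s\to\infty$ coefficients of equal magnitude, Theorem 3 gives the threshold $n=2(1-\gamma)s\log p/\rho^2$. Here $\rho^2$ is the fraction of the variance of the index explained by the response. For binary responses and $\log p=o(s)$, the rule of [18] attains this threshold with any smooth loss of positive curvature.

The main difficulty is the dependence between machines. Classical communication bounds use the fact that independent inputs remain independent given the messages. Here every machine may be correlated with every other one, and Example 3 shows that such dependence can overturn the conclusion when there are too few machines. We split off a tiny independent component of the design and condition on the rest. The effect of each relevant variable is then divided into a part concentrated on a few machines and a part spread thinly over the others. The two parts are controlled by different arguments.

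Section 2 defines the model and the class of procedures. Section 3 treats a fixed number of relevant variables and discusses earlier work. Section 4 lets that number diverge, and Section 5 gives examples. The conditions and proofs are collected in the Appendix.

## 2. Regression model and procedures with limited communication

### 2.1. A general framework

The $n\times p$ design $X$ has independent $N(0,\Sigma)$ rows, with $\Sigma_{jj}=1$ and eigenvalues in $[1/\kappa,\kappa]$. Put $N=n\kappa$ and $S=\{1,\dots,s\}$. The positions $J=(J_1,\dots,J_s)$ of the relevant variables form a uniformly random tuple of distinct indices, independent of $X$. Given $(X,J)$, the responses are independent with densities
$$Y_i\sim f(\cdot\mid X_{iJ_1},\dots,X_{iJ_s}).\tag{2.1}$$
All quantities may depend on $n$.

Gaussian copula designs are included. If only $\psi(X_{ij})$ is observed, for a common function $\psi$, let $f$ and the working models below depend on their arguments through $\psi$. This gives, for instance, correlated uniform or binary covariates.

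### 2.2. Bregman divergence and information

A concave function $q$ generates the BD $Q(y,\mu)=q(\mu)-q(y)+(y-\mu)q'(\mu)$, whose expectation is minimized by the mean.

Let $Z\sim N(0,I_s)$ and $Y\sim f(\cdot\mid Z)$. For $H\subseteq S$, let $f_H$ be the conditional density of $Y$ given $Z_H$. For $n$ independent copies of $(Y,Z)$, define
$$\ell_H=\sum_{i=1}^n\log\frac{f_H(Y_i\mid Z_{iH})}{f_\emptyset(Y_i)},\qquad \iota(H)=\lim_{n\to\infty}\frac{E\ell_H}{\log p}.\tag{2.2}$$
Thus $E\ell_H/n$ is the mutual information $I(Y;Z_H)$. For a binary response, it is half the reduction in expected Bernoulli deviance obtained by predicting with $E(Y\mid Z_H)$ in place of $EY$.

### 2.3. Procedures

The columns are partitioned in advance among $K$ machines. Every machine knows the response vector, $\Sigma$, $f$ and a random seed $\omega$. In each round, all machines simultaneously broadcast a message. A message is any measurable function of this common knowledge, the sender's columns and the earlier messages.

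The record of all messages is the *transcript* $\Pi$. The *cost* is at most $C$ if, for each $(Y,\omega)$, the transcript takes at most $2^C$ values. The output is any function of the common knowledge and $\Pi$.

An algorithm that scans the columns $P$ times in a fixed order with $m$ bits of memory has cost at most $PKm$, because each machine can hand the memory to the next. Coordinate descent for a penalized BD criterion keeps the coefficients locally and hands on only the $n$ fitted values. It therefore has cost $p^{o(1)}$ when run for $p^{o(1)}$ sweeps with $p^{o(1)}$ digits. The same holds for gradient methods, forward regression and boosting with that many iterations. The class does not contain all algorithms with running time polynomial in $p$.

## 3. Screening via iterated componentwise minimum-deviance estimation

In this section $s$ is fixed. Let $\mathcal G$ be a finite family of working conditional densities, each with at most $s$ covariates. For a tuple $U$ of distinct columns, put
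$$\mathrm{dev}(U)=\min_{g\in\mathcal G}\Big\{-2\sum_{i=1}^n\log g(Y_i\mid X_{iU})\Big\},$$
where $g$ ranges over the members with $|U|$ covariates. For binary responses this is minimum-BD estimation with the deviance loss.

Start from $\widehat{\mathcal M}_0=\emptyset$. In round $t+1$, give each column $j\notin\widehat{\mathcal M}_t$ the criterion
$$\min\big\{\mathrm{dev}(A,j)+2|A|\log p:\ A\text{ a tuple from }\widehat{\mathcal M}_t,\ |A|<s\big\}.\tag{3.1}$$
Add the $\lceil p^\gamma N^{10}\rceil$ columns with the smallest criteria to obtain $\widehat{\mathcal M}_{t+1}$. The first round is marginal screening. Later rounds follow the ideas of iterated, forward and conditional screening ([7]; [17]; [3]), with the penalty of [10].

We ask (I) which variables are beyond every procedure of a given cost, and (II) whether (3.1) retains all the others.

### 3.1. Population version of the procedure

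For $B\subseteq S$ and $k\notin B$, define
$$\Psi(B)=\max_{H\subseteq B}\{\iota(H)-|H|\},\qquad e_k(B)=\max_{H\subseteq B}\{\iota(H\cup\{k\})-|H|\}-\Psi(B).$$
The number $e_k(B)$ measures the evidence for variable $k$ when the variables in $B$ have been shortlisted, though perhaps not identified. Set
$$B_0=\emptyset,\qquad B_{t+1}=B_t\cup\{k\notin B_t:e_k(B_t)>1-\gamma\},\qquad B_\infty=B_s.\tag{3.2}$$
Call $\gamma\in[0,1)$ *regular* if $1-\gamma$ differs from every $e_k(B)$. Only finitely many values are excluded.

**Remark 1.** Since the $Z_k$ are independent, $I(Y;Z_k\mid Z_H)=I(Z_k;Y,Z_H)$ is nondecreasing in $H$. Suppose $\gamma=0$. By induction on $t$, adding the missing members of $B_t$ to any set, in their order of entry, raises $\iota$ by more than one at each step. Both maxima are then attained at $H=B_t$, so $e_k(B_t)=\iota(B_t\cup\{k\})-\iota(B_t)$. A variable enters when its conditional information in the sample exceeds $\log p$.

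### 3.2. Sure screening property and its converse

Conditions A1–A3 in the Appendix concern the growth of $p$ and $\kappa$, the continuity of $f$, and the number of machines. Condition B1 requires $s$ to be fixed and $\ell_H/\log p\to\iota(H)<\infty$ in probability. Condition B2 requires $\mathcal G$ to have size $p^{o(1)}$ and to approximate the $f_H$ using rounded covariates.

**Theorem 1.** *Assume Conditions A1–A3 and B1. Let $\gamma$ be regular, and fix $r\in\{1,2,\dots,\infty\}$ and $\epsilon>0$. If a procedure has at most $r$ rounds and cost at most $p^{\gamma+o(1)}$, and outputs a list $\mathcal L$ of at most $p^{1-\epsilon}$ columns, then*
$$P(J_k\in\mathcal L\text{ for some }k\notin B_r)\to0.$$

**Theorem 2** (Sure screening property). *Assume Conditions A1–A3, B1 and B2. Let $\gamma$ be regular and fix $r<\infty$. Then $\widehat{\mathcal M}_r$ has size $p^{\gamma+o(1)}$, can be computed in $r$ rounds at cost $p^{\gamma+o(1)}$, and satisfies*
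$$P(J_k\in\widehat{\mathcal M}_r\text{ for all }k\in B_r)\to1.$$

The two theorems match variable by variable and round by round. They hold for each admissible sequence $(\Sigma,f)$, rather than for a least favorable one. Since (3.2) does not involve $\Sigma$, correlation of this strength neither helps nor hurts on a typical support. Theorem 2 makes no claim about exceptional supports on which correlated signals cancel.

Theorem 1 has a counterpart for prediction, which applies also to methods that select no variables. Give the machines a further row of the design, and let them output a prediction $\widehat Y$ of its response $Y_{n+1}$.

**Corollary 1.** *Assume the conditions of Theorem 1, with responses and predictions in $[0,1]$. For every $r$-round procedure of cost at most $p^{\gamma+o(1)}$ and every fixed BD with $q\in C^1[0,1]$,*
$$EQ(Y_{n+1},\widehat Y)\ge EQ\{Y,E(Y\mid Z_{B_r})\}-o(1).$$

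The obstruction is communication. Unrestricted search can do strictly better, as the next result and Section 5 show.

**Proposition 1.** *Assume Conditions A1, B1 and B2. If $S$ is the unique maximizer of $\iota(H)-|H|$, then a procedure with access to all the data and to $\Sigma$ can output $p^{o(1)}$ columns that include every $J_k$ with probability tending to one.*

### 3.3. Comparison with earlier work

For independent designs, the sufficiency of $nI(Y;Z_k)>\log p$ goes back to the separate testing of inputs in [13]. [15] extended it to growing $s$ in group testing, and proved a converse for rules that examine each column separately. Thresholds for marginal correlation and for the Lasso are in [9] and [16]. For linear regression with independent Gaussian covariates, [11] and [1] give evidence of a computational barrier through overlap gaps and low-degree polynomials. Theorem 1 instead permits arbitrary local computation and correlated columns.

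Communication bounds for statistical problems appear in [5], [2] and [6], where the observations are divided and the machines are independent given the parameter. [14] treats planted structures in matrices whose entries are independent under the null hypothesis. [12] gives a worst-case bound for approximating the Lasso objective, and [19] gives bounds for estimation and inference with distributed features.

Two of our tools come from this literature. The factorization of transcript probabilities is classical; see [4]. The bound on the Fisher information of a short message, Lemma 1(iii), is of the kind developed in [2]. Our contribution is the treatment of dependent machines, chiefly Lemmas 1(iv), 2 and 3, with no loss in the threshold constant.

## 4. One-step screening with a diverging number of relevant variables

Now let $s\to\infty$ and suppose that
$$f(y\mid z)=f^\circ\Big(y\ \Big|\ s^{-1/2}\sum_{k=1}^s\varepsilon_kz_k\Big),\qquad\varepsilon_k=\pm1,\tag{4.1}$$
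where $f^\circ$ does not depend on $n$. For $W\sim N(0,1)$ and $Y\sim f^\circ(\cdot\mid W)$, assume $\rho^2=\mathrm{var}\{E(W\mid Y)\}>0$, and put
$$n^*=2(1-\gamma)s\log p/\rho^2.$$
The rule of [18] ranks the columns by $|\widehat\beta_j|$, where, for a link $F$,
$$(\widehat\alpha_j,\widehat\beta_j)=\arg\min_{\alpha,\beta}\sum_{i=1}^nQ\{Y_i,F^{-1}(\alpha+\beta X_{ij})\}.\tag{4.2}$$

**Theorem 3.** *Assume (4.1) and Conditions A1–A3. Fix $\gamma\in[0,1)$ and $\epsilon\in(0,1)$, and let $d=\lceil p^\gamma+2N\rceil$. Each statement below holds with probability tending to one.*

(i) *If $n\le(1-\epsilon)n^*$, a list of at most $p^{1-\epsilon}$ columns produced at cost at most $p^{\gamma+o(1)}$, in any number of rounds, contains no relevant variable.*

(ii) *Let $\varphi(y)=E(W\mid Y=y)$. If $n\ge(1+\epsilon)n^*$, the $d$ columns with the largest absolute sample covariances with $\varphi(Y)$ include all relevant variables.*

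(iii) *Suppose that $Y$ is binary, $\log p=o(s)$, and $(Q,F)$ satisfies the smoothness and curvature Condition C. If $n\ge(1+\epsilon)n^*$, the $d$ columns with the largest $|\widehat\beta_j|$ include all relevant variables.*

In (ii) and (iii), it suffices that each machine broadcast its best $d$ indices, which takes one round and costs $p^{\gamma+o(1)}$. Part (iii) uses no knowledge of $f^\circ$, and the link may be misspecified. In this setting all the losses share one threshold, and no procedure of the same cost has a smaller one.

## 5. Examples

**Example 1 (binary responses).** Let $\log p\asymp n^{\alpha}$ with $0<\alpha<1$, and let
$$P(Y=1\mid Z)=\tfrac12+(\log p/n)^{1/2}h(Z).$$
Here $h$ is fixed and bounded, and is either Lipschitz or a function of the signs of the $Z_k$. A Taylor expansion gives $\iota(H)=2\,\mathrm{var}\{E(h\mid Z_H)\}$ and $\mathrm{var}(\ell_H)=O(\log p)$, so B1 holds. Replacing $h$ by slowly refining histograms gives a family satisfying B2 that does not depend on $h$.

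Take $h(z)=\tfrac12\mathrm{sign}(z_1)+\mathrm{sign}(z_1z_2)$. Then $e_1(\emptyset)=1/2$, $e_2(\emptyset)=0$ and $e_2(\{1\})=3/2$. For $\gamma<1/2$ nothing can be found, although Proposition 1 applies. For $\gamma>1/2$ both variables can be retained, and two rounds are necessary.

**Example 2 (linear regression).** Let $Y=\sum_k\beta_kZ_k+N(0,\sigma_0^2)$, with fixed $|\beta_1|\ge\dots\ge|\beta_s|>0$ and $\sigma_0>0$, and let $n/\log p\to c$. Normal working models with parameters and covariates rounded to mesh $1/n$ satisfy B2. By Remark 1, the critical value of $c$ for retaining all variables at cost $p^{o(1)}$ is
$$\max_k\ \frac{2}{\log\{1+\beta_k^2/(\sigma_0^2+\sum_{l>k}\beta_l^2)\}}.$$
For equal coefficients and coefficient of determination $R^2$, this is $-2/\log(1-R^2/s)$. Proposition 1 needs only $c>-2s/\log(1-R^2)$. For $s\ge2$, the ratio of the two is unbounded as $R^2\to1$.

**Example 3 (too few machines).** In Example 2, take $s=2$, equal coefficients, $R^2=0.9$ and $c=3$. Then $\iota(\{k\})<0.9$, so $B_\infty=\emptyset$ at $\gamma=0$.

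Let $K\to\infty$ with $K=p^{o(1)}$. Arrange the columns in independent groups of size $K$, with correlation $0.95$ within each group, and give each machine one member of every group. The eigenvalues of $\Sigma$ lie in $[0.05,K]$. With probability tending to one, the first machine sees a linear model in two of its own independent columns, with $R^2=0.9\times0.95^2$. For that model $\iota(\{k\})<1$ and $\iota(\{1,2\})>2.5$. By Proposition 1 this machine alone shortlists both groups.

Thus Theorem 1 can fail when $\kappa=K$, even if $K$ exceeds every power of $n$. The dependence of Condition A3 on $\kappa$ cannot be removed.

## Appendix: Proofs of Main Results

**Notation.** For matrices, $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ are the Frobenius norm and inner product. The part of a matrix $x$ held by machine $l$ is $x_l$. Total variation distance is denoted by TV. In the proofs, $Y\in\mathbb R^n$ is the response vector and $Z_k\in\mathbb R^n$ is a column.

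**Conditions.**

- **A1.** The eigenvalues of $\Sigma$ lie in $[1/\kappa,\kappa]$. Moreover $s\le n$, $\log N=o(\log p)$ and $\log p=O(n)$.
- **A2.** There is a constant $a\ge1$ such that, for every centered jointly Gaussian pair $(z,z')$ with $z\sim N(0,I_s)$,
$$E\,\mathrm{TV}\{f(\cdot\mid z),f(\cdot\mid z')\}\le n^a(E\|z-z'\|^2)^{1/a}.$$
- **A3.** Each machine holds at most $2p/K$ columns, $\log K=o(\log p)$, and $K\ge N^{10(b+3)}$, where $b=(a+1)^2$.
- **B1.** The number $s$ is fixed. The limits in (2.2) exist and are finite, and $\ell_H/\log p\to\iota(H)$ in probability.
- **B2.** $\log|\mathcal G|=o(\log p)$. The family is closed under permutation of covariates, and uses each covariate only through a common partition of $\mathbb R$ into at most $2^n$ cells. For each $H$, some $g\in\mathcal G$ satisfies $nE\log(f_H/g)=o(\log p)$.
- **C.** $F:(0,1)\to\mathbb R$ is a $C^2$ bijection with $F'>0$, and $q\in C^3(0,1)$ has $q''<0$. Also $\mathrm q_2(y;\theta)=\partial_\theta^2Q\{y,F^{-1}(\theta)\}>0$ for $y\in\{0,1\}$ and all $\theta$.

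Condition A2 holds if $z\mapsto f(\cdot\mid z)$ is Lipschitz in total variation with a constant polynomial in $n$. It also holds, with $a=3$, for any function of covariates discretized at no more than $n$ points. Indeed, some coordinate changes cell with probability at most $snx+E\|z-z'\|^2/x^2$, for every $x>0$. Condition C holds for the deviance and exponential losses with the logit link. We have not optimized the exponent in A3.

### Transcripts under Gaussian perturbation

Fix a procedure of cost $C$, the pair $(Y,\omega)$, and $\sigma>0$. Let $G$ be an $n\times p$ standard Gaussian matrix. For a fixed matrix $x$, let $T_t(x)$ be the law of the first $t$ rounds of the transcript on the input $x+\sigma G$. Put
$$\delta_x^t(u)=\mathrm{TV}\{T_t(x+u),T_t(x)\}.$$
We omit $t$ for the whole transcript, so $\delta_x^t\le\delta_x$. Write $\bar G=E(G\mid\Pi)$ for the input $x+\sigma G$.

**Lemma 1.** *In (i) and (ii), let $u$ and $u'$ be supported on disjoint sets of machines.*

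(i) $|\delta_x^t(u+u')-\delta_x^t(u)|\le\delta_x^t(u')$, *and likewise for the whole transcript.*

(ii) $\delta_{x+u'}^{t+1}(u)\le\delta_x^{t+1}(u)+\delta_x^t(u')$.

(iii) $E\|\bar G\|^2\le2C$.

(iv) *There is an absolute constant $c$ such that, if $\max_l\|u_l\|\le1$,*
$$\delta_x(\sigma u)^2\le c\|u\|\Big(\sum_lE\langle u_l,\bar G_l\rangle^2\Big)^{1/2}+c\|u\|^2\max_l\|u_l\|.$$

*Proof.* The inputs that produce a partial transcript $\pi$ form a product set $\prod_l\mathcal R_l(\pi)$. The factor $\mathcal R_l(\pi)$ depends on the last round of $\pi$ only through the message of machine $l$. Hence
$$T_t(x)(\pi)=\prod_lP\{x_l+\sigma G_l\in\mathcal R_l(\pi)\}.$$
These laws have the same support for all $x$. Given the transcript, the $G_l$ are independent, each conditioned on its own event.

(i) Let $h_u=T_t(x+u)/T_t(x)$. Under $T_t(x)$ we have $\delta_x^t(u)=E(1-h_u)_+=E(h_u-1)_+$. The factorization gives $h_{u+u'}=h_uh_{u'}$. The claim follows from the inequalities, valid for $h,h'\ge0$,
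$$(1-hh')_+\le(1-h)_++(1-h')_+,\qquad(1-h)_+\le(1-hh')_++(h'-1)_+.$$

(ii) For $t+1$ rounds, the ratio $h_u$ is the same function at the base points $x$ and $x+u'$. It depends only on the first $t$ rounds and on the next messages of the machines supporting $u$. Given the first $t$ rounds, those messages have the same law at both base points. So the conditional expectation of $(1-h_u)_+$ is the same $[0,1]$-valued function of the first $t$ rounds. Its two expectations differ by at most $\delta_x^t(u')$.

(iii) For an event $A$ and $v=E(G\mid A)$, Jensen's inequality gives
$$\|v\|^2\le\log E(e^{\langle v,G\rangle}\mid A)\le\|v\|^2/2+\log\{1/P(A)\}.$$
Thus $E\|\bar G\|^2$ is at most twice the entropy of $\Pi$.

(iv) Let $L_l=\exp(\langle u_l,G_l\rangle-\|u_l\|^2/2)$ and $h_l=E(L_l\mid\Pi)$. The likelihood ratio of $T(x+\sigma u)$ to $T(x)$ is $\prod_lh_l$. By Pinsker's inequality, $\delta_x(\sigma u)^2\le\sum_lE(-\log h_l)$. Since $Eh_l=1$ and $-\log h\le1-h+(h-1)^2/h$, Hölder's inequality gives
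$$E(-\log h_l)\le\|h_l-1\|_{L^2}\|h_l-1\|_{L^4}\|h_l^{-1}\|_{L^4}.$$
By conditional Jensen, the last two factors are at most $\|L_l-1\|_{L^4}=O(\|u_l\|)$ and $\|L_l^{-1}\|_{L^4}=O(1)$. Moreover,
$$E(L_l-1-\langle u_l,G_l\rangle)^2=e^{\|u_l\|^2}-1-\|u_l\|^2\le\|u_l\|^4.$$
So the first factor is at most $\|\langle u_l,\bar G_l\rangle\|_{L^2}+\|u_l\|^2$. Sum over $l$ and apply the Cauchy–Schwarz inequality. □

### A surrogate model

Assume A1–A3 and $C\le p^{\gamma+o(1)}$. Here $s$ may grow. Put
$$\sigma^2=N^{-b},\qquad\Lambda=N^{b+3},\qquad\eta=\Lambda^{-4},\qquad M=\lfloor p\sigma^2/(\kappa s)\rfloor=p^{1-o(1)}.$$

Generate $J$ in two stages. First draw a uniformly random array $\mathcal C=\{j(k,i):k\le s,\ i\le M\}$ of distinct columns. Then draw independent uniform $I_k\in\{1,\dots,M\}$ and set $J_k=j(k,I_k)$.

Write $X=\xi+\sigma G$, where $\xi$ is independent of $G$ and has rows $N(0,\Sigma^\circ)$, with $\Sigma^\circ=\Sigma-\sigma^2I\succ0$. Let $\Gamma=\Sigma^\circ_{\mathcal C\mathcal C}$ and $\zeta=\xi_{\mathcal C}\Gamma^{-1/2}$. The matrix $\zeta$ is standard Gaussian, with columns $\zeta_{k,i}$. Gaussian regression gives
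$$\xi=\zeta V+\xi^\perp,\qquad V^TV\preceq\Sigma^\circ\preceq\kappa I,\tag{A.1}$$
where $\xi^\perp$ is independent of $\zeta$ given $\mathcal C$. Denote the rows of $V$ by $v_{k,i}^T$. Each has squared norm at most $\kappa$.

For one observation, the mean squared distance between $X_{\mathcal C}$ and $\zeta$, given $\mathcal C$, is
$$\|\Gamma^{1/2}-I\|^2+sM\sigma^2\le\|\Gamma-I\|^2+sM\sigma^2.$$
Since $\sum_{j'}\Sigma_{jj'}^2\le\kappa$, we have $E\|\Gamma-I\|^2\le sM\sigma^4+(sM)^2\kappa/(p-1)$. Averaging over the $I_k$ divides these quantities by $M$. So a row of $X_J$ and the corresponding row of $(\zeta_{k,I_k})_{k\le s}$ have mean squared distance at most $4s\sigma^2$.

In the *surrogate model*, the response is generated from the columns $Z_k=\zeta_{k,I_k}$ in place of $X_{J_k}$. Apply A2 given $(\mathcal C,I)$, and then Jensen's inequality. The joint law of $(X,Y,J)$ changes in total variation by at most
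$$n^{1+a}(4s\sigma^2)^{1/a}\le4/N.$$
It therefore suffices to prove the lower bounds in the surrogate model, where $(Y,Z)$ has exactly the law used in (2.2).

Let $\zeta^\emptyset$ be a standard Gaussian matrix independent of $(Y,Z,I,\mathcal C,\xi^\perp,G,\omega)$. For $B\subseteq S$, obtain $\zeta^B$ from it by replacing column $(k,I_k)$ with $Z_k$ for each $k\in B$. Put $\xi^B=\zeta^BV+\xi^\perp$. Then $\xi^S+\sigma G$ is a realization of the surrogate design, and for $B\subseteq B'$,
$$\xi^{B'}-\xi^B=\sum_{k\in B'\setminus B}\Delta_kv_k^T,\qquad\Delta_k=Z_k-\zeta^\emptyset_{k,I_k},\quad v_k=v_{k,I_k}.$$

Let $\mathcal A_B$ be the $\sigma$-field generated by $(\mathcal C,\omega,\xi^\perp,Y,\zeta^B)$. For $k\notin B$, the index $I_k$ is uniform and independent of $(\mathcal A_B,Z_k,G)$. Let $L_{k,B}(\cdot)$ be the conditional density of $Z_k$ given $\mathcal A_B$, relative to $N(0,I_n)$.

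**Lemma 2.** *For $k\notin B$ and $\tau>0$,*
$$E\,\mathrm{TV}\{T(\xi^{B\cup\{k\}}),T(\xi^B)\}\le P\{L_{k,B}(Z_k)>\tau\}+\Big(\frac{\tau\kappa C}{\sigma^2M}\Big)^{1/2}.$$

*Proof.* Let $\Phi(\zeta)$ be the vector of square roots of the probabilities $T(\zeta V+\xi^\perp)(\pi)$. We have $\nabla_x\log T(x)(\pi)=\bar G(\pi)/\sigma$. By (A.1) and Lemma 1(iii), at every $\zeta$,
$$\sum_{i\le M}\|\nabla_{\zeta_{k,i}}\Phi\|^2=\frac1{4\sigma^2}\sum_{i\le M}E\|\bar Gv_{k,i}\|^2\le\frac{\kappa C}{2\sigma^2}.$$

Let $\psi(z)$ be the total variation distance between $T(\xi^B)$ and the law obtained on replacing column $(k,I_k)$ of $\zeta^B$ with $z$. It is at most the Euclidean distance between the two values of $\Phi$. Each column $\zeta^B_{k,i}$ is standard Gaussian and independent of the other generators of $\mathcal A_B$. Apply the Gaussian Poincaré inequality to this column and average over $i$. For an independent $Z'\sim N(0,I_n)$, this gives $E\psi(Z')^2\le\kappa C/(\sigma^2M)$.

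Write $L=L_{k,B}$. Then
$$E\psi(Z_k)\le P\{L(Z_k)>\tau\}+E[\psi(Z')L(Z')1\{L(Z')\le\tau\}].$$
Apply the Cauchy–Schwarz inequality, using $E[L(Z')^21\{L(Z')\le\tau\}]\le\tau$. □

The next step combines the effects of different variables. Let $\mathcal H_k$ be the set of machines on which $v_k$ has squared norm greater than $\eta$, so that $|\mathcal H_k|\le\kappa/\eta$. Let $\mathcal E$ be the event
$$\sum_k\|\Delta_k\|^2\le4ns,\qquad\sum_{k\ne k'}\big\|v_{k'}|_{\mathcal H_k}\big\|^2\le\eta.$$
On $\mathcal E$ the sets $\mathcal H_k$ are disjoint, and we decompose
$$\Delta_kv_k^T=\mu_k+\chi_k+\nu_k.$$
The three terms are the restrictions to $\mathcal H_k$, to $\bigcup_{k'\ne k}\mathcal H_{k'}$, and to the remaining machines. A set used as a subscript denotes a sum, as in $\nu_D=\sum_{k\in D}\nu_k$.

**Lemma 3.** *We have $P(\mathcal E)\to1$. On $\mathcal E$, $\delta_x(\chi_D)\le2\Lambda^{-3/2}$ for all $x$ and $D$. Uniformly over disjoint $B,D\subseteq S$,*
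$$E\{1_{\mathcal E}\,\delta_{\xi^B}(\nu_D)\}=O(\Lambda^{-1/4})=o(1/s).$$

*Proof.* The sum $\sum_k\|\Delta_k\|^2$ is twice a chi-square variable with $ns$ degrees of freedom. So the first requirement of $\mathcal E$ holds with probability tending to one.

Each column of $V$ has squared norm at most one, by (A.1). The machines in $\mathcal H_k$ hold at most $2\kappa p/(\eta K)$ columns. Averaging over $I_{k'}$ given $(\mathcal C,I_k)$, we find that the second sum in $\mathcal E$ has expectation at most
$$\frac{2s^2\kappa p}{\eta KM}\le\frac{4s^3\kappa^2}{\sigma^2\eta K}\le\frac{4\Lambda}{\eta K}.$$
It exceeds $\eta$ with probability at most $4\Lambda^9/K\le4/\Lambda$.

On $\mathcal E$, $\|\chi_D\|^2/\sigma^2\le4ns\eta/\sigma^2\le4\Lambda^{-3}$. Gaussian inputs whose means differ by $\chi_D$ are at distance at most $\|\chi_D\|/\sigma$ in total variation. This proves the second assertion.

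For the third, put $u=\nu_D/\sigma$. On $\mathcal E$, $\|u\|^2\le4\Lambda$ and $\max_l\|u_l\|^2\le4\Lambda\eta$. Also
$$\sum_l\langle u_l,\bar G_l\rangle^2\le\frac{4ns}{\sigma^2}\sum_{k\in D}\sum_l\big\|\bar G_l\,(v_k|_l)\big\|^2.$$
At the base point $\xi^B$, the matrix $\bar G$ is determined by $\mathcal A_B$ and $G$. We may therefore average over $I_k$, $k\in D$, with $\bar G$ held fixed. By (A.1), $\sum_i(v_{k,i}|_l)(v_{k,i}|_l)^T\preceq\kappa I$. Together with Lemma 1(iii), this bounds the expectation of the right side by $8\Lambda C/M$. Lemma 1(iv) now gives
$$E\{1_{\mathcal E}\,\delta_{\xi^B}(\nu_D)^2\}=O\{\Lambda(C/M)^{1/2}+\Lambda^{3/2}\eta^{1/2}\}=O(\Lambda^{-1/2}),$$
because $\Lambda=p^{o(1)}$ and $C/M\le p^{\gamma-1+o(1)}$. Finally, $\Lambda\ge N^7$ and $s\le N$. □

Two consequences will be used. By Lemma 1(i), $\delta_x^t(\mu_k)\le\delta_x^t(\mu_k+\nu_k)+\delta_x^t(\nu_k)$. Hence, for $k\notin B$, and for any $t$ or the whole transcript,
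$$E\{1_{\mathcal E}\,\delta^t_{\xi^B}(\mu_k)\}\le E\,\mathrm{TV}\{T_t(\xi^{B\cup\{k\}}),T_t(\xi^B)\}+o(1/s).\tag{A.2}$$
The matrices $\mu_k$, $k\notin B$, and $\nu_{S\setminus B}$ are supported on disjoint sets of machines. Repeated use of Lemma 1(i) therefore yields
$$E\,\mathrm{TV}\{T(\xi^S),T(\xi^B)\}\le\sum_{k\notin B}E\,\mathrm{TV}\{T(\xi^{B\cup\{k\}}),T(\xi^B)\}+o(1).\tag{A.3}$$

**Lemma 4.** *Under B1, $\log L_{k,B}(Z_k)\le\{e_k(B)+o_P(1)\}\log p$.*

*Proof.* Regard $\ell_H$ as a function of the response and of $|H|$ columns. Given $Y$, the density of $Z_H$ relative to the standard Gaussian law is $e^{\ell_H}$. For $\mathbf i\in\{1,\dots,M\}^B$, put $\zeta(\mathbf i)=(\zeta^B_{k',i_{k'}})_{k'\in B}$. Bayes' formula gives $L_{k,B}(Z_k)=\Omega_1/\Omega_0$, where
$$\Omega_1=M^{-|B|}\sum_{\mathbf i}e^{\ell_{B\cup\{k\}}(Y,\zeta(\mathbf i),Z_k)},\qquad\Omega_0=M^{-|B|}\sum_{\mathbf i}e^{\ell_B(Y,\zeta(\mathbf i))}.$$

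Group the terms of $\Omega_1$ by the set $H$ on which $\mathbf i$ agrees with $I$. The other columns are independent Gaussians and integrate out. Thus
$$E(\Omega_1\mid Y,Z,I)\le\sum_{H\subseteq B}M^{-|H|}e^{\ell_{H\cup\{k\}}}.$$
By Markov's inequality and B1, $\log\Omega_1\le\{\Psi(B)+e_k(B)+o_P(1)\}\log p$.

Next let $H$ attain $\Psi(B)$. The terms of $\Omega_0$ with $\mathbf i_H=I_H$ sum to $M^{-|H|}e^{\ell_H}\Omega$. Here $\Omega$ is the conditional density, given $(Y,Z_H)$, of the columns $\zeta^B_{k',i}$ with $k'\in B\setminus H$ and $i\le M$, evaluated at their observed values. It is a density relative to a probability measure, so $P(\Omega<x)\le x$. Hence $\log\Omega_0\ge\{\Psi(B)-o_P(1)\}\log p$. □

### Proofs of the theorems

*Proof of Theorem 1.* Suppose $e_k(B)<1-\gamma$. Take $\tau=p^\theta$ with $e_k(B)<\theta<1-\gamma$. Lemmas 2 and 4 give
$$E\,\mathrm{TV}\{T(\xi^{B\cup\{k\}}),T(\xi^B)\}\to0.\tag{A.4}$$
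We claim that
$$E\,\mathrm{TV}\{T_r(\xi^S),T_r(\xi^{B_r})\}\to0.\tag{A.5}$$
For $r=\infty$, regularity gives $e_k(B_\infty)<1-\gamma$ for every $k\notin B_\infty$. The claim then follows from (A.3) and (A.4).

For finite $r$, we show by induction on $t$ that
$$E\,\mathrm{TV}\{T_t(\xi^D),T_t(\xi^{B_t})\}\to0\quad\text{for every }D\supseteq B_t.$$
The case $t=0$ is trivial. Assume the statement for $t$, work on $\mathcal E$, and put $x=\xi^{B_t}$ and $u'=\mu_{B_{t+1}\setminus B_t}$. The induction hypothesis, (A.2) and Lemma 1(i) give $\delta_x^t(u')=o_P(1)$.

For $D\supseteq B_{t+1}$, write
$$\xi^D=x+u'+u+\chi_{D\setminus B_t},\qquad u=\mu_{D\setminus B_{t+1}}+\nu_{D\setminus B_t}.$$
Every $k\notin B_{t+1}$ has $e_k(B_t)<1-\gamma$. So (A.4), (A.2), Lemma 3 and Lemma 1(i) give $\delta_x^{t+1}(u)=o_P(1)$. Since $u$ and $u'$ are supported on disjoint sets of machines, Lemma 1(ii) and Lemma 3 yield
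$$\mathrm{TV}\{T_{t+1}(\xi^D),T_{t+1}(x+u')\}=o_P(1).$$
The second law does not depend on $D$. Comparing with $D=B_{t+1}$ completes the induction and proves (A.5).

By (A.5), running the procedure on $\xi^{B_r}+\sigma G$ changes the joint law of $(Y,J,\omega,\Pi)$ by $o(1)$. In that run, $I_k$ is uniform given $(\mathcal C,\mathcal L)$ for each $k\notin B_r$. Hence $P(J_k\in\mathcal L)\le p^{1-\epsilon}/M\to0$. □

*Proof of Corollary 1.* The predictor is a procedure on $n+1$ observations that ignores $Y_{n+1}$. The proof of (A.5) applies to $n+1$ observations with the same limits $\iota$. As $Q$ is bounded, we may compute the risk on the input $\xi^{B_r}+\sigma G$, with error $o(1)$. Given this input, the seed and the first $n$ responses, the mean of $Y_{n+1}$ is $E(Y_{n+1}\mid Z_{n+1,B_r})$. The conditional mean minimizes the conditional expected BD. □

For the upper bounds, call columns $j$ and $j'$ *neighbors* if $|\Sigma_{jj'}|>N^{-4}$. Each column has at most $\kappa N^8\le N^9$ neighbors, itself included. Let $\mathcal N_k$ be the set of neighbors of $J_k$. These sets are disjoint except with probability at most $s^2N^{18}/(p-1)=o(1)$. In the upper bounds we condition on a value of $J$ for which they are disjoint.

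The event $\mathcal F=\{\max_{i,j}|X_{ij}|\le n\}$ has probability tending to one, since $\log p=O(n)$. For a tuple $U$, put
$$H(U)=\{k:U\text{ meets }\mathcal N_k\},\qquad\ell(U,g)=\sum_i\log\frac{g(Y_i\mid X_{iU})}{f_\emptyset(Y_i)}.$$
Let $\tilde\ell_H$ be $\ell_H$ evaluated at $(Y,X_{J_H})$.

**Lemma 5.** *Assume A1, B1 and B2.*

(i) *For each $H$, $\tilde\ell_H=\{\iota(H)+o_P(1)\}\log p$ and $\max_g\ell(J_H,g)\ge\{\iota(H)-o_P(1)\}\log p$.*

(ii) *For fixed $x\in\mathbb R$, the expected number, on $\mathcal F$, of pairs $(U,g)$ with $|U|\le s$ and*
$$\ell(U,g)-|U|\log p>\tilde\ell_{H(U)}-|H(U)|\log p+x\log p\tag{A.6}$$
*is at most $p^{-x+o(1)}$.*

*Proof.* Fix $U$ and let $H=H(U)$. Consider the covariance matrix of the columns in $U\cup J$. Modify it so that the columns $J_k$, $k\notin H$, are independent of each other and of the rest. Each entry changes by at most $N^{-4}$, and the eigenvalues stay in $[1/\kappa,\kappa]$. When all entries of these columns are bounded by $n$, the log-density of the $n$ rows changes by $O(n^3\kappa^2N^{-4})=o(1)$.

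Taking $U=\emptyset$ shows that $(Y,X_J)$ and $(Y,Z)$ are at distance $o(1)$ in total variation. This gives the first part of (i). For the $g$ in B2, the sum $A=\sum_i\log(f_H/g)$ satisfies $Ee^{-A}\le1$ under the law of $(Y,Z)$. So $EA_+\le EA+1=o(\log p)$, which gives the second part.

Under the modified covariance, the conditional density of the response given $(X_U,X_{J_H})$ is $f_H$. Hence $\exp\{\ell(U,g)-\tilde\ell_H\}$ has expectation at most one. Under the true covariance, (A.6) and $\mathcal F$ therefore occur together with probability at most $2p^{-(|U|-|H|)-x}$.

Since the $\mathcal N_k$ are disjoint, at least $|H|$ entries of $U$ lie in their union. For each $h$, there are thus at most $p^{h+o(1)}$ pairs $(U,g)$ with $|U|-|H(U)|=h$. Summing proves (ii). □

*Proof of Theorem 2.* In each round, every machine broadcasts the indices and rounded entries of its best $\lceil p^\gamma N^{10}\rceil$ columns. With ties broken by index, all machines can then determine $\widehat{\mathcal M}_{t+1}$. The cost is $O\{rKp^\gamma N^{10}(n^2+\log p)\}=p^{\gamma+o(1)}$.

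Minimizing (3.1) is the same as maximizing the score
$$\max_{A,g}\{\ell((A,j),g)-|A|\log p\}.$$
The statements below hold with probability tending to one. Assume inductively that $\widehat{\mathcal M}_t$ contains $J_{B_t}$, and that $B_{t+1}\ne B_t$. Apply Theorem 1 to the list of all neighbors of members of $\widehat{\mathcal M}_t$, which has size at most $p^{\gamma+o(1)}$. It follows that $\widehat{\mathcal M}_t$ meets no $\mathcal N_k$ with $k\notin B_t$.

Choose $\theta$ with
$$1-\gamma<\theta<\min_{k\in B_{t+1}\setminus B_t}e_k(B_t).$$
By Lemma 5(ii) with $x=\theta-1$, fewer than $p^\gamma$ columns are the last entry of a tuple satisfying (A.6). Let $j$ be any other column outside $\bigcup_k\mathcal N_k$. Every tuple $(A,j)$ in (3.1) then has $H(A,j)\subseteq B_t$. So the score of $j$ is at most
$$\max_{H\subseteq B_t}(\tilde\ell_H-|H|\log p)+\theta\log p=\{\Psi(B_t)+\theta+o_P(1)\}\log p.$$
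For $k\in B_{t+1}\setminus B_t$, Lemma 5(i) shows that the score of $J_k$ is at least $\{\Psi(B_t)+e_k(B_t)-o_P(1)\}\log p$. At most $p^\gamma+sN^9$ columns can match it, so $J_k$ is retained. □

*Proof of Proposition 1.* Let $\widehat U$ maximize $\max_g\ell(U,g)-|U|\log p$ over all tuples with $|U|\le s$. By Lemma 5(i), the maximum is at least $\{\iota(S)-s-o_P(1)\}\log p$.

Choose $x>0$ smaller than the gap between the two largest values of $\iota(H)-|H|$. With probability tending to one, no pair satisfies (A.6), and this forces $H(\widehat U)=S$. Output the neighbors of the members of $\widehat U$. □

*Proof of Theorem 3.* (i) For one observation, let $L(y,z)=f_{\{k\}}(y\mid z)/f_\emptyset(y)$. Let $E_0$ denote expectation when $y\sim f_\emptyset$ and $z\sim N(0,1)$ are independent. The covariate and the index $W$ have correlation $\varepsilon_ks^{-1/2}$. The data processing inequality for chi-square divergence shows that $E_0L^2<\infty$.

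For the normalized Hermite polynomials $\mathsf h_m$, Mehler's formula gives
$$L(y,z)=1+\sum_{m\ge1}(\varepsilon_ks^{-1/2})^mE\{\mathsf h_m(W)\mid Y=y\}\,\mathsf h_m(z).$$
Thus $L-1=\varepsilon_ks^{-1/2}\varphi(y)z+R$, where $E_0R^2=O(s^{-2})$. The first term has second moment $\rho^2/s$ and third absolute moment $O(s^{-3/2})$.

For fixed $t\in(0,1)$ and all $u\ge-1$,
$$(1+u)^{1+t}\le1+(1+t)u+\tfrac12t(1+t)u^2+c_t\min(u^2,|u|^3).$$
If $u=u_1+u_2$, the last minimum is at most $8(|u_1|^3+u_2^2)$. Hence
$$\log E_0L^{1+t}\le\frac{t(1+t)\rho^2}{2s}+O(s^{-3/2}).$$

Now $L_{k,\emptyset}(Z_k)=e^{\ell_{\{k\}}}$, and $Ee^{t\ell_{\{k\}}}=(E_0L^{1+t})^n$. Take $t=\epsilon/4$ and $\tau=p^{(1-\epsilon/2)(1-\gamma)}$. For $n\le(1-\epsilon)n^*$, Markov's inequality gives
$$P\{L_{k,\emptyset}(Z_k)>\tau\}\le p^{-(1-\gamma)\epsilon^2/16+o(1)}.$$
Both terms in Lemma 2 are therefore bounded by a fixed negative power of $p$. Since $s=p^{o(1)}$, (A.3) gives $E\,\mathrm{TV}\{T(\xi^S),T(\xi^\emptyset)\}\to0$. On the input $\xi^\emptyset+\sigma G$, the list contains a relevant variable with probability at most $sp^{1-\epsilon}/M\to0$.

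(ii) Condition on $J$ with disjoint $\mathcal N_k$. Let $\mathbf W=s^{-1/2}\sum_k\varepsilon_kX_{J_k}\in\mathbb R^n$. Its entries have variance $1+O(sN^{-4})$, so its law is within $o(1)$ of $N(0,I_n)$.

Write each column as $X_j=c_j\mathbf W+E_j$. Here $E_j$ is independent of $(\mathbf W,Y)$ and has independent centered normal entries of variance at most one. Disjointness and the eigenvalue bound give
$$|c_{J_k}|=\{1+o(1)\}s^{-1/2},\qquad\max_j|c_j|\le2s^{-1/2},\qquad\sum_jc_j^2\le2\kappa.$$

Let $w$ be the vector $(\varphi(Y_i))_i$, centered and scaled to unit length, and put $t_j=\langle w,X_j\rangle$. By the law of large numbers, $\langle w,\mathbf W\rangle=\sqrt n\{\rho+o_P(1)\}$. Given $(\mathbf W,Y)$, each $t_j-c_j\langle w,\mathbf W\rangle$ is centered normal with variance at most one. Put
$$x_0^2=2(1-\gamma)(1+\epsilon/4)\log p,\qquad x_1^2=2(1-\gamma)(1+\epsilon/2)\log p.$$

Since $\log s=o(\log p)$ and $n\ge(1+\epsilon)n^*$, we have $\min_k|t_{J_k}|>x_1$ with probability tending to one. At most $2N$ columns have $c_j^2>1/n$. Among the others, on the event $\|\mathbf W\|\le2\sqrt n$, the expected number with $|t_j|>x_0$ is at most $2pe^{-(x_0-2)^2/2}=o(p^\gamma)$. So, with probability tending to one, at most $d$ columns have $|t_j|>x_0$. This proves (ii).

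(iii) For binary responses, $\varphi$ is a nonconstant affine function. So $t_j$ is a common multiple of $\sum_i(Y_i-\bar Y)X_{ij}$. Divide the criterion (4.2) by $n$. Its gradient at $(F(\bar Y),0)$ is
$$\Big(0,\ \frac{q''(\bar Y)}{F'(\bar Y)}\,\frac1n\sum_i(Y_i-\bar Y)X_{ij}\Big),$$
which is $O_P(s^{-1/2})$ uniformly in $j$, by the decomposition in (ii).

Consider a ball of radius $O(s^{-1/2})$ about this point. We have $\max_{i,j}|X_{ij}|=O_P(\sqrt{\log p})$ and $\log p=o(s)$. So, on this ball, all linear predictors converge uniformly in probability to $\alpha_0=F(EY_1)$. By continuity and positivity of $\mathrm q_2$, the Hessian lies, in the positive semidefinite order, between $1\pm o_P(1)$ times
$$\frac1n\sum_i\mathrm q_2(Y_i;\alpha_0)(1,X_{ij})^T(1,X_{ij}).$$

The summands are uniformly sub-exponential. Their mean is $\bar hI_2+O(s^{-1/2})$, where $\bar h=E\,\mathrm q_2(Y_1;\alpha_0)$ tends to a positive limit. Since $\log p=o(n)$, Bernstein's inequality shows that the Hessian is $\bar hI_2+o_P(1)$, uniformly in $j$ and over the ball.

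By convexity, each minimizer lies in such a ball. The score equations then give
$$|\widehat\beta_j|=\{c+o_P(1)\}|t_j|/\sqrt n$$
uniformly in $j$, for a constant $c>0$. Since $x_1/x_0$ is a constant greater than one, every relevant column outranks every column with $|t_j|\le x_0$. The count in (ii) completes the proof. □

## References

[1] Bandeira, A. S., El Alaoui, A., Hopkins, S. B., Schramm, T., Wein, A. S. and Zadik, I. (2022). The Franz–Parisi criterion and computational trade-offs in high dimensional statistics. *Adv. Neural Inf. Process. Syst.*, **35**.

[2] Barnes, L. P., Han, Y. and Özgür, A. (2020). Lower bounds for learning distributions under communication constraints via Fisher information. *J. Mach. Learn. Res.*, **21**.

[3] Barut, E., Fan, J. and Verhasselt, A. (2016). Conditional sure independence screening. *J. Amer. Statist. Assoc.*, **111**, 1266–1277.

[4] Bar-Yossef, Z., Jayram, T. S., Kumar, R. and Sivakumar, D. (2004). An information statistics approach to data stream and communication complexity. *J. Comput. System Sci.*, **68**, 702–732.

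[5] Braverman, M., Garg, A., Ma, T., Nguyen, H. L. and Woodruff, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *Proc. STOC*. arXiv:1506.07216.

[6] Dudeja, R. and Hsu, D. (2024). Statistical-computational trade-offs in tensor PCA and related problems via communication complexity. *Ann. Statist.*, **52**.

[7] Fan, J. and Lv, J. (2008). Sure independence screening for ultrahigh dimensional feature space. *J. R. Stat. Soc. Ser. B*, **70**, 849–911.

[8] Fan, J. and Song, R. (2010). Sure independence screening in generalized linear models with NP-dimensionality. *Ann. Statist.*, **38**, 3567–3604.

[9] Fletcher, A. K., Rangan, S. and Goyal, V. K. (2009). Necessary and sufficient conditions for sparsity pattern recovery. *IEEE Trans. Inform. Theory*, **55**, 5758–5772.

[10] Foster, D. P. and George, E. I. (1994). The risk inflation criterion for multiple regression. *Ann. Statist.*, **22**, 1947–1975.

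[11] Gamarnik, D. and Zadik, I. (2022). Sparse high-dimensional linear regression. Estimating squared error and a phase transition. *Ann. Statist.*, **50**, 880–903.

[12] Kacham, P. and Woodruff, D. P. (2022). Sketching algorithms and lower bounds for ridge regression. arXiv:2204.06653.

[13] Malyutov, M. B. and Mateev, P. S. (1980). Planning of screening experiments for a nonsymmetric response function. *Mat. Zametki*, **27**.

[14] Rashtchian, C., Woodruff, D. P., Ye, P. and Zhu, H. (2021). Average-case communication complexity of statistical problems. arXiv:2107.01335.

[15] Scarlett, J. and Cevher, V. (2018). Near-optimal noisy group testing via separate decoding of items. *IEEE J. Sel. Top. Signal Process.*, **12**. arXiv:1710.08704.

[16] Wainwright, M. J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). *IEEE Trans. Inform. Theory*, **55**, 2183–2202.

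[17] Wang, H. (2009). Forward regression for ultra-high dimensional variable screening. *J. Amer. Statist. Assoc.*, **104**, 1512–1524.

[18] Zhang, C., Guo, X. and Chai, Y. (2016). Screening-based Bregman divergence estimation with NP-dimensionality. *Electron. J. Stat.*, **10**, 2039–2065.

[19] *Scalable estimation and inference for feature-distributed high-dimensional data* (2026). arXiv:2612.12417.
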